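# Joint Normality of Debiased Estimators under the Gaussian Random Design Model: A Threshold at Half the Sample Size when p ≫ n

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with $n$ observations, $p$ Gaussian covariates and at most $s$ nonzero coefficients. The design covariance $\Sigma$, the noise level $\sigma$ and $s$ are known. For $\Sigma=I$ and $n$ of order $s\log(p/s)$, Javanmard and Montanari based a test on the resemblance between the debiased Lasso and a Gaussian sequence model. That resemblance concerns the empirical distribution of the coordinates. We ask whether any statistic can reproduce the sequence model in *total variation*, and at what variance.

We first prove lower bounds for $\Sigma=I$ and $s\ge2$. Let $p/n$ be large and $\log p\le n^{1/5}$. Every statistic with nominal variance at most $(2-\eta)\sigma^2/n$, even a data-dependent one, has worst-case error at least of order $\min\{1,s\log(p/n)/n\}$. At the optimal sample size this error does not vanish. When $n/p\to\delta\in(0,1]$ and $s/p\to\varepsilon>0$, a second bound excludes the minimax variance of the debiased Lasso, for every $\delta$ and all sufficiently small $\varepsilon$.

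We then show that the constant 2 is exact. Let $\Sigma$ be well conditioned and $n\ge Cs\log(ep/s)$, with $C$ depending on $\eta$. A randomized debiasing step gives an estimator whose whole law is within $e^{-cn}$ of $\mathsf N(\theta,(2+\eta)\sigma^2\Sigma^{-1}/n)$, uniformly over $s$-sparse $\theta$.

## 1 Introduction

We observe
$$y=X\theta+\sigma w,\qquad w\sim\mathsf N(0,I_n),\tag{1}$$
where the rows of $X\in\mathbb R^{n\times p}$ are i.i.d. $\mathsf N(0,\Sigma)$, independent of $w$, and $\Sigma\succ0$. The parameter lies in $\Theta_s=\{\theta:\|\theta\|_0\le s\}$, with $1\le s\le p$. We write $k=s\log(ep/s)$.

Javanmard and Montanari [1] test single coefficients using a debiased Lasso $\hat\theta^u$. Let $\Sigma=I$, $n/p\to\delta$ and $s/p\to\varepsilon$. Building on [2], they use the fact that the empirical distribution of the entries of $\sqrt n(\hat\theta^u-\theta)/\sigma$ is asymptotically Gaussian. With suitable tuning its variance is at most
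$$\tau_*^2=\big(1-M(\varepsilon)/\delta\big)^{-1},\qquad \delta>M(\varepsilon).\tag{2}$$
Here $M(\varepsilon)\sim2\varepsilon\log(1/\varepsilon)$ is the minimax risk of soft thresholding. They interpret this as an equivalence with a sequence model [1, Section 3.1].

A limit for the empirical distribution justifies one test at a time. A limit in total variation would transfer *every* guarantee for bounded losses from the sequence model to regression, including those for multiple testing and simultaneous confidence sets. Two examples show what is involved.

- For an orthogonal design, $X^\top y/n$ is exactly $\mathsf N(\theta,\sigma^2I/n)$.
- For a standard Gaussian design, take a fixed pilot $\theta_1$ and put $h=\theta-\theta_1$. The debiased estimator $\theta_1+X^\top(y-X\theta_1)/n$ has covariance $\{(\sigma^2+\|h\|^2)I+hh^\top\}/n$. The empirical distribution does not see the rank-one term. Total variation does, because $\|h\|$ can be of order $\sigma$ when $n\asymp k$.

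The direction of $h$ is unknown, so it is not clear that this term can be removed.

> **Q:** *Let $n$ be of order $s\log(p/s)$. For which $m$ is there a statistic whose law is close to $\mathsf N(\theta,\sigma^2I/m)$ in total variation, uniformly over $\Theta_s$?*

Formula (2) suggests that $m/n$ can approach 1 as $n/k$ grows. We show that, for $p\gg n$, the correct limit is $1/2$. The paper is organized as follows.

**Section 2: Lower bounds.** For $\Sigma=I$, $s\ge2$, $p/n$ large and $\log p\le n^{1/5}$, we bound the error of every statistic with $m\ge(1/2+\eta)n$. We also give an explicit bound for each aspect ratio $n/p\le1$.

**Section 3: A jointly Gaussian estimator.** For well-conditioned $\Sigma$, $n\ge Ck$ and $m\le(1/2-\eta)n$, we construct an estimator with exponentially small error. Under the assumptions of both sections, and if $p\ge n^{1+\xi}$, the optimal error for $1/2<m/n<1$ is of order exactly $k/n$.

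**Section 4: Discussion.** For Euclidean balls and $p\gg n^2$, we find the exact threshold at every signal strength.

Section 5 contains the proofs.

The results have limits. The construction is randomized and uses $\sigma$, $\Sigma$ and $s$. As in [1], probabilities are averaged over the design. For sparse vectors we do not determine the exact threshold at a fixed positive value of $k/n$ or of $n/p$.

### 1.1 Further related work

Debiasing was developed in [1, 3, 4]. For Gaussian designs, [5] controls the bias in sup norm when $s=o(n/\log^2p)$, under conditions on $\Sigma^{-1}$.

The closest results at the optimal sample size are those of Miolane and Montanari [6], Celentano, Montanari and Wei [7], and Bellec and Zhang [8, 9]. The first two give nonasymptotic versions of the limit in [1], and [7] covers general $\Sigma$. They control Lipschitz functions of the normalized vector, which cannot detect a bounded rank-one change of covariance. The papers [8, 9] prove normality of one-dimensional projections, for most directions when $s\asymp n$. Exact tests for one coefficient appear in [7, 10], and efficiency bounds for one coefficient in [11]. These works give neither a total variation limit for the whole vector at $n\asymp k$ nor a lower bound on its variance.

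Our criterion is Le Cam's deficiency [12]; see [13] for its use in nonparametric regression with random design. We take from Lou, Bresler and Pananjady [14] the strategy of finding an exact signed kernel and normalizing its positive part. Our kernel contains a classical unbiased estimator of an exponential function of a normal variance [15, 16].

The lower bound is a finite-difference argument in the spirit of Bhattacharyya [17] and Chapman and Robbins [18]. It adds points to a random support, as in the Nguyen–Zessin formula [19]. It also uses the fact, familiar from detection theory [20], that a weak random signal resembles additional noise.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|h\|_\Sigma^2=h^\top\Sigma h$. Total variation is $d_{\rm TV}(P,Q)=\sup_E|P(E)-Q(E)|$, and $\mathcal L_\theta$ is the law under (1). The letter $g$ denotes a standard normal variable or vector, and $\Phi$ the normal distribution function. Positive and negative parts are $x_+$ and $x_-$. Constants $c,C$ may change from line to line.

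## 2 Minimax formulation

### 2.1 Statistics with a guaranteed joint law

**Definition 2.1.** For possibly randomized statistics $Z\in\mathbb R^p$ and $\hat\tau>0$, let
$${\rm err}(Z,\hat\tau)=\sup_{\theta\in\Theta_s}d_{\rm TV}\Big(\mathcal L_\theta\big((Z-\theta)/\hat\tau\big),\ \mathsf N(0,\Sigma^{-1})\Big).$$
For real $m>0$, define
$$D(m)=\inf_Z{\rm err}(Z,\sigma/\sqrt m),\qquad D^{\rm st}(m)=\inf\{{\rm err}(Z,\hat\tau):\hat\tau\le\sigma/\sqrt m\}.$$

Thus $D(m)$ is the deficiency of regression relative to $m$ direct observations of $\theta$. It is nondecreasing in $m$, since noise can be added to $Z$.

The quantity $D^{\rm st}(m)\le D(m)$ allows an estimated scale, as in the procedure of [1]. A scale that exceeds $\sigma/\sqrt m$ with probability at most $\pi$ can be truncated at a cost of $\pi$ in the error.

### 2.2 Lower bounds on the minimax error

**Theorem 2.2.** *Let $\Sigma=I$. For every $\eta>0$ there are $c,C>0$ with the following property. If $s\ge2$, $Cn\le p\le\exp(n^{1/5})$ and $m\ge(\frac12+\eta)n$, then*
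$$D(m)\ge D^{\rm st}(m)\ge c\min\Big\{1,\frac{s\log(p/n)}n\Big\}.$$

The right side is bounded away from zero whenever $k/n$ is. Indeed $k=s\log(p/n)+s\log(en/s)$, and the second term is of order $n$ only if $s$ is.

The next bound covers every aspect ratio $\delta\le1$. Define
$$\gamma_*(\delta)=1-\big(\sqrt\delta+\sqrt{2+2\delta}\,\big)^{-2}.$$
This function increases from $\gamma_*(0)=1/2$ to $\gamma_*(1)=8/9$.

**Theorem 2.3.** *Let $\Sigma=I$. For every $\eta>0$ there are $c,C>0$ with the following property. If $s\ge2$, $p\ge n\ge C$ and $m\ge(\gamma_*(n/p)+\eta)n$, then $D(m)\ge c\min\{1,s/n\}$.*

**Corollary 2.4.** *Let $\Sigma=I$, $n/p\to\delta\in(0,1]$ and $s/p\to\varepsilon>0$ as $n\to\infty$. If $M(\varepsilon)<\delta(1-\gamma_*(\delta))$, then no statistic is asymptotically $\mathsf N(\theta,\tau_*^2\sigma^2I/n)$ in total variation, uniformly over $\Theta_s$.*

The corollary is immediate. For each $\delta$, its condition holds for all small $\varepsilon$. So the limit used in [1] cannot be strengthened to total variation at variance (2), whatever estimator is used.

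### 2.3 Proof outline

The following informal calculation explains the constant. Take $\sigma=1$ and suppose that $T=\sqrt m\,Z$ is exactly $\mathsf N(\sqrt m\,\theta,I)$. Put $v=XT/p$ and $Q=(\|X^\top w\|^2-\|X\|_F^2)/p$. Differentiating the first two moments of $T$ at $\theta=0$, up to three times, gives
$$\mathbb E\langle v,w\rangle=\sqrt m,\qquad{\rm Var}\langle v,w\rangle=\mathbb E\|v\|^2+m/p,$$
$${\rm Cov}(\langle v,w\rangle,Q)=2\,\mathbb E\langle v,XX^\top w\rangle/p.$$
For $p\gg n$ we have $XX^\top/p\approx I$, $\|v\|\le1+o(1)$ and ${\rm Var}\,Q\approx2n$. Cauchy–Schwarz then gives $4m\le(2+o(1))n$.

An approximation in total variation cannot be differentiated. We replace derivatives by the addition of one or two small coefficients to a random sparse vector. Symmetrizing over its support divides the approximation error by $s$ (Lemma 5.1). This is what produces the factor $s$ in the theorems.

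## 3 A jointly Gaussian debiased estimator

### 3.1 Debiasing procedure

The usual correction multiplies $X^\top$ by the residual vector. We use instead a random unit vector whose angle with the residual has a specific law.

For an integer $N\ge4$, let $\nu=(N-3)/2$ and
$$\Omega(x)=\Gamma(\nu+1)(2/x)^\nu J_\nu(x),$$
where $J_\nu$ is the Bessel function. This is the characteristic function of one coordinate of a uniform unit vector in $\mathbb R^{N-1}$.

---

**Table 1: Randomized debiasing**

**Input:** data $(y,X)$ with $N$ rows, an independent pilot $\theta_1$, the covariance $\Sigma$, and $a>0$.

1. Compute $r=y-X\theta_1$.
2. For unit vectors $v\in\mathbb R^N$, set
$$K_r(v)=e^{a\langle r,v\rangle}\,\Omega\big(a\|r-\langle r,v\rangle v\|\big).$$
3. Draw $v$ from the unit sphere with density proportional to $K_r(v)_+$.

**Output:** $Z=\theta_1+a^{-1}\Sigma^{-1}X^\top v$.

---

The density depends on $v$ only through $\langle r,v\rangle$. Step 3 therefore needs one draw from an explicit univariate density and one uniform direction orthogonal to $r$.

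### 3.2 Nonasymptotic analysis

The first guarantee places no condition on $p$, on $\Sigma\succ0$ or on sparsity.

**Theorem 3.1.** *Fix $\theta,\theta_1\in\mathbb R^p$ and let $\rho^2=\sigma^2+\|\theta-\theta_1\|_\Sigma^2$. If $a^2\rho^2\le(1-\eta)\nu$ for some $\eta\in(0,1)$, the output of Table 1 satisfies*
$$d_{\rm TV}\big(\mathcal L_\theta(Z),\mathsf N(\theta,a^{-2}\Sigma^{-1})\big)\le\eta^{-1}e^{-\eta^3\nu/6}.$$

**Theorem 3.2.** *Let $\eta\in(0,1/2)$ and let the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. There are $c,C>0$, depending only on $\eta$ and $\kappa$, such that:*

*(a) If $n\ge Ck$ and $m\le(\frac12-\eta)n$, then $D(m)\le e^{-cn}$. This is achieved by Table 1 with $a=\sqrt m/\sigma$ and a Lasso pilot fitted on $\lceil\eta n/2\rceil$ of the observations.*

*(b) If $p\ge n$ and $m\le(1-\eta)n$, then $D(m)\le Ck/n$.*

Combining this with Theorem 2.2 gives the threshold.

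**Corollary 3.3.** *Fix $\xi>0$ and $\gamma\in(0,1)\setminus\{1/2\}$. Let $\Sigma=I$, $s\ge2$, $n^{1+\xi}\le p\le\exp(n^{1/5})$ and $n\ge Ck$. Then, with constants depending only on $\gamma$ and $\xi$,*
$$D(\gamma n)\le e^{-cn}\quad\text{if }\gamma<\tfrac12,\qquad c\,\frac kn\le D(\gamma n)\le C\,\frac kn\quad\text{if }\gamma>\tfrac12.$$

## 4 Discussion

### 4.1 Consequences for testing

Under Theorem 3.2(a), the p-values
$$P_j=2\Phi\Big(-\sqrt m\,|Z_j|\big/\big(\sigma(\Sigma^{-1})_{jj}^{1/2}\big)\Big)$$
have the same joint law as in the Gaussian model, up to $e^{-cn}$. For instance, Bonferroni's procedure at level $\alpha$ has familywise error at most $\alpha+e^{-cn}$. For $\Sigma=I$, the Benjamini–Hochberg procedure has false discovery rate at most $\alpha+e^{-cn}$.

The factor two is the price of transferring all such guarantees at once. A particular procedure need not pay it, as the single-coordinate tests of [1] show.

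### 4.2 Role of the pilot error

Theorem 3.1 requires variance about $2\rho^2/N$. The dependence on $\rho$ is also optimal.

**Proposition 4.1.** *Let $\Sigma=I$ and replace $\Theta_s$ by $\{\|\theta\|\le R\}$, with $R,\sigma>0$ fixed. Suppose that $n\to\infty$, $p/n^2\to\infty$ and $m/n\to\gamma$. Then $D(m)\to0$ if $\gamma<\sigma^2/(2\sigma^2+2R^2)$, and $\liminf D(m)>0$ if $\gamma>\sigma^2/(2\sigma^2+2R^2)$.*

On this ball, the coordinates of $X^\top y/n$ have worst-case average variance $(1+o(1))(\sigma^2+R^2)/n$. Joint normality requires exactly twice that.

## 5 Proofs

### 5.1 Setup for the lower bounds

We take $\sigma=1$ and argue by contradiction. Write $\Delta={\rm err}(Z,\hat\tau)$. Shrinking $s$ cannot increase the error, so $\Delta$ remains an upper bound on it.

**Case I.** If Theorem 2.2 fails, there is a sequence of instances with $p/n\to\infty$ and $\log p\le n^{1/5}$, hence $n\to\infty$. Along it, $\hat\tau^{-2}\ge\gamma n$ for a fixed $\gamma>1/2$, and $\Delta=o(\min\{1,s\log(p/n)/n\})$. Set $\mu^2=c_0\log(p/n)$ for a small absolute constant $c_0$. Replace $s$ by the largest even integer not exceeding $\min(s,n)$.

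**Case II.** If Theorem 2.3 fails, there is a sequence with $n\to\infty$, $n/p\to\delta\in[0,1]$ and $\Delta=\epsilon_n\min(1,s/n)$, where $\epsilon_n\to0$. After adding noise, $\hat\tau^{-2}\equiv\gamma n$ for a fixed $\gamma\in(\gamma_*(\delta),1)$. Set $\mu=\max(\epsilon_n,1/n)^{1/5}$, so that $\mu\to0$ and $\Delta\le\mu^5$. Replace $s$ by the largest even integer not exceeding $\min(s,\mu n)$.

In both cases put $b=\mu/\sqrt n$. Then
$$2\le s=o(p),\qquad\Delta\to0,\qquad\Delta/s=o\big(b^2\min(1,\mu)\big).\tag{3}$$

Fix $H>1$, which will tend to infinity after $n$. Multiplicative constants may depend on $H$. Define
$$\chi(t)=\max(-H,\min(t,H)),\qquad\psi(t)=e^{-t^2/H^2},\qquad T(\theta)=(Z-\theta)/\hat\tau.$$
For a signed basis vector $u\in\{\pm e_j\}$, let
$$f_u=\chi\big((\langle Z,u\rangle-b)/\hat\tau\big).$$
This is a statistic. It equals $\chi(\langle T(\theta),u\rangle)$ whenever $\langle\theta,u\rangle=b$.

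**The prior.** Let $u_1,\dots,u_s$ be uniformly random signed basis vectors on distinct coordinates. Let $\ell$ be independent and uniform on $\{s/2-1,\dots,s-2\}$. Put
$$\theta=b(u_1+\dots+u_\ell),\qquad F_j=s^{-1/2}\sum_{i\le j}f_{u_i},\qquad W=\psi(F_\ell).$$
The symbol $\mathbb E$ averages over this prior and the data. Let $J$ be the complement of the support of $\theta$, and $q=|J|\sim p$. We write ${\rm Av}$ for the average over the $2q$ signed basis vectors $u$ supported in $J$, or over all ordered pairs $(u,u')$ of them.

With $w=y-X\theta$, define
$$L_u=e^{b\langle Xu,w\rangle-b^2\|Xu\|^2/2},\qquad G_{uu'}=b^2\langle Xu,Xu'\rangle,\qquad L_{uu'}=L_uL_{u'}e^{-G_{uu'}}.$$
Then $L_u$ and $L_{uu'}$ are the likelihood ratios of $\theta+bu$ and $\theta+b(u+u')$ with respect to $\theta$. Since $\mathbb E[L_{uu'}\mid X,\theta]=1$, every $\varphi\ge0$ satisfies
$$\mathbb E[L_uL_{u'}\varphi(G_{uu'})]=\mathbb E[e^{G_{uu'}}\varphi(G_{uu'})].\tag{4}$$

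**Lemma 5.1.** *The following two quantities are $O(\Delta/s)$:*
$$\mathbb E\big[W\,{\rm Av}\,1_{u\perp u'}f_uf_{u'}L_{uu'}\big],\qquad\mathbb E\big[W\,{\rm Av}\,1_{u\perp u'}f_u(L_{uu'}-L_u)\big].$$

*Proof.* Write $f_i=f_{u_i}$, and let $\mathbb E_j$ refer to the parameter $b(u_1+\dots+u_j)$. Under $\mathbb E_j$, the vector $(f_1,\dots,f_j)$ is exchangeable. Its law is within $\Delta$ of the *ideal law*, that of independent copies of the centered variable $\chi(g)$.

Fix $j=\ell+2$, write $F=F_j$, and define
$$\Psi_1=\frac1{j(j-1)}\sum_{i\ne i'}f_if_{i'}\,\psi\Big(F-\frac{f_i+f_{i'}}{\sqrt s}\Big),$$
$$\Psi_2=\frac1{j(j-1)}\sum_{i\ne i'}f_i\Big[\psi\Big(F-\frac{f_i+f_{i'}}{\sqrt s}\Big)-\psi\Big(F-\frac{f_i}{\sqrt s}\Big)\Big].$$
Both have mean zero under the ideal law, because $f_i$ is independent of the factor it multiplies.

Expand $\psi$ to first order at $F$ and restore the terms $i=i'$. Since $j\ge s/2$, we get, uniformly,
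$$\Psi_1=\frac{sF^2\psi(F)-2F\psi'(F)\sum_if_i^2}{j(j-1)}+O(1/s),\qquad\Psi_2=-\frac{\sqrt s\,F^2\psi'(F)}{j(j-1)}+O(1/s).$$
Both are bounded by $C/s$. Hence $\mathbb E_j\Psi_1$ and $\mathbb E_j\Psi_2$ are $O(\Delta/s)$.

Let $d_j=\mathbb E_j[f_j\psi(F_{j-1})]$. Its ideal value is zero, so $d_j=O(\Delta)$. By change of measure and exchangeability, the two quantities in the lemma equal, conditionally on $\ell$,
$$(1-1/q)\,\mathbb E_j\Psi_1\qquad\text{and}\qquad(1-1/q)\,(\mathbb E_j\Psi_2+d_j-d_{j-1}).$$
The terms with the factor $1/q$ are $O(\Delta/s)$. The average of $d_j-d_{j-1}$ over the $s/2$ values of $\ell$ telescopes to $O(\Delta/s)$. ∎

**Lemma 5.2.** *Let $u$ be a signed basis vector, and suppose that $\theta'+tu\in\Theta_s$ for all real $t$. Put $U=\langle Xu,y-X\theta'\rangle/\sqrt n$ and $\pi_H=\mathbb P(|g|\le H)$. Then, uniformly,*
$$\mathbb E_{\theta'}\big[\chi(\langle T(\theta'),u\rangle)\,U\big]\ge\sqrt\gamma\,\pi_H+o(1),$$
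*with equality in Case II.*

*Proof.* Fix $t>0$. Let $L$ be the likelihood ratio of $\theta''=\theta'+tu/\sqrt n$ with respect to $\theta'$. Taylor's formula for the Gaussian density, conditionally on $X$, gives $\mathbb E_{\theta'}|L-1-tU|\le t^2$.

We also have $\langle T(\theta'),u\rangle\ge\langle T(\theta''),u\rangle+\sqrt\gamma\,t$, with equality in Case II. Since $\chi$ is nondecreasing,
$$\mathbb E_{\theta'}\big[\chi(\langle T(\theta'),u\rangle)(L-1)\big]\ge\mathbb E\chi(g+\sqrt\gamma\,t)+O(\Delta),$$
again with equality in Case II. Divide by $t$, let $n\to\infty$, and then let $t\to0$. ∎

The weight $W$ is close to one. Indeed $1-W\le F_\ell^2/H^2$, and $F_\ell$ has variance at most one under the ideal law. Thus, for $\theta'\in\{\theta,\theta+bu\}$ with $u$ supported in $J$,
$$\mathbb E_{\theta'}\big[(1-W)\,\chi(\langle T(\theta'),u\rangle)^2\big]\le H^{-2}+o(1).\tag{5}$$

Now define
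$$A={\rm Av}\,f_uL_u,\qquad B={\rm Av}\,L_u-1.$$
The contradiction will come from
$$(\mathbb E[WAB])^2\le\mathbb E[WA^2]\;\mathbb E[B^2].\tag{6}$$
By Lemma 5.1 and (3),
$$\mathbb E[WA^2]=\mathbb E\big[W\,{\rm Av}\,f_uf_{u'}L_uL_{u'}(1-e^{-G_{uu'}})\big]+R_1+o(b^2),\tag{7}$$
$$\mathbb E[WAB]=\mathbb E\big[W\,{\rm Av}\,f_uL_uL_{u'}(1-e^{-G_{uu'}})\big]+R_2+o(b^2\mu).\tag{8}$$
Here $R_1$ and $R_2$ are the two quantities of Lemma 5.1 with $1_{u'=\pm u}$ in place of $1_{u\perp u'}$. Likelihood ratios have mean one, so both are $O(1/p)$.

Finally, (4) gives
$$\mathbb E[B^2\mid\theta]=\Big(1-\frac1q\Big)\big[(1-b^4)^{-n/2}-1\big]+\frac1q\,\mathbb E\big[\cosh(b^2\|Xe_1\|^2)-1\big].\tag{9}$$

### 5.2 Proof of Theorem 2.2

We are in Case I, where $\mu\to\infty$, $\mu^4=o(\sqrt n)$, and $R_1,R_2=o(b^2)$.

For each fixed positive integer $r$, $\mathbb EL_u^r=(1-r(r-1)b^2)^{-n/2}\le e^{r^2\mu^2}$ eventually. All constants appearing in exponents below are absolute. We choose $c_0$ so that $e^{C\mu^2}(n/p)^{1/4}\to0$ for each of them. Then (9) yields
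$$\mathbb EB^2=(1+o(1))\,b^2\mu^2/2.\tag{10}$$

We will use the Gaussian integral
$$\Lambda(w)=\mathbb E[L_u\mid w]=(1+b^2)^{-n/2}\exp\Big\{\frac{b^2\|w\|^2}{2(1+b^2)}\Big\}.$$
For standard normal $w$, we have $\Lambda(w)=1+O(b^2\sqrt n)$ in each fixed $L^r$. Put $\bar b=b/(1+b^2)$ and $\zeta_u=Xu-\bar bw$. Completing the square gives
$$\mathbb E[L_u\zeta_u\zeta_u^\top\mid w]=\Lambda(w)\,I/(1+b^2).\tag{11}$$

**Step 1: $\mathbb E[WA^2]\le(1+o(1))b^2$.**

In (7), use $1-e^{-t}=t-t^2/2+O(|t|^3e^{|t|})$. The matrix $(G_{uu'}^2)$ is positive semidefinite by the Schur product theorem, so the quadratic term is nonpositive. By (4), the remainder contributes $O(\mu^6n^{-3/2}+e^{C\mu^2}/p)=o(b^2)$. Therefore
$$\mathbb E[WA^2]\le b^2\,\mathbb E\big[W\|V+\bar bAw\|^2\big]+o(b^2),\qquad V={\rm Av}\,f_uL_u\zeta_u.\tag{12}$$

We claim that $\mathbb E\|V\|^2\le1+o(1)$. Let $L_*=(p/n)^{1/4}$. Split $V=V'+V''$ according to whether $L_u\le L_*$ or $L_u>L_*$.

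The norm of ${\rm Av}\,\zeta_u\zeta_u^\top$ is at most $\|X_J\|^2/q+b^2\|w\|^2$, which is $O(\mu^2)$ in $L^2$. Cauchy–Schwarz gives
$$\mathbb E\|V''\|^2\le C\mu^2\big(\mathbb EL_u^41_{L_u>L_*}\big)^{1/2}\le Ce^{C\mu^2}/L_*=o(1).$$

For the other part,
$$\|V'\|^2\le\|\Gamma\|\,{\rm Av}\,f_u^2L_u,\qquad\Gamma={\rm Av}\,L_u1_{L_u\le L_*}\zeta_u\zeta_u^\top.$$
Given $(\theta,w)$, the matrix $\Gamma$ is the mean of two sample second-moment matrices, one for each sign of $u$. Each uses $q$ i.i.d. vectors of sub-Gaussian norm at most $C\sqrt{L_*}(1+b\|w\|)$.

For $q\ge n$ i.i.d. vectors in $\mathbb R^n$ of sub-Gaussian norm at most $K$, such a matrix deviates from its mean by $O(K^2\sqrt{n/q})$ in operator norm, in $L^2$ [21, Remark 5.40]. With (11), this gives $\|\Gamma\|\le\Lambda(w)+E$, where $E=O(\mu^2(n/p)^{1/4})$ in $L^2$. Hence
$$\mathbb E\|V'\|^2\le\mathbb E\,{\rm Av}\,f_u^2L_u+H^2\,\mathbb E[\Lambda|\Lambda-1|]+Ce^{C\mu^2}(n/p)^{1/4}.$$
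By change of measure, the first term is $\mathbb E\chi(g)^2+O(\Delta)\le1+o(1)$. The other two vanish, which proves the claim.

Next, split on the event $\|w\|^2\le2n$, whose complement has probability at most $e^{-cn}$. This gives
$$b^4\,\mathbb E[WA^2\|w\|^2]\le2nb^4\,\mathbb E[WA^2]+o(b^2).$$
Let $x=(\mathbb E[WA^2])^{1/2}$. Since $nb^4\to0$, inequality (12) and Minkowski's inequality give $x\le(1+o(1))b+o(1)x$. This completes Step 1.

**Step 2: $\mathbb E[WAB]\ge b^2\mu\,(\sqrt\gamma\,\pi_H-1/H+o(1))$.**

The main term of (8) is $\mathbb E[W\,{\rm Av}_u\,f_uL_uQ_u]$, where
$$Q_u={\rm Av}_{u'}\,L_{u'}(1-e^{-G_{uu'}}).$$
Let $w'=w-bXu$. Condition on $(\theta,w,Xu)$ and average the two signs of $u'$ on each coordinate. The resulting terms with $u'\perp u$ are i.i.d., with mean $\Lambda(w)-\Lambda(w')$.

For these terms, $1-e^{-G_{uu'}}=O(b^2\sqrt n)$ in $L^4$. The coordinate of $u$ itself has weight $1/q$. Hölder's inequality therefore gives
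$$\mathbb E\big[L_u\{Q_u-\Lambda(w)+\Lambda(w')\}^2\big]\le e^{C\mu^2}\big(nb^4/p+p^{-2}\big)=o(b^4).$$

Under the parameter $\theta+bu$, the vectors $w'$ and $Xu$ are independent standard normals. With $U=\langle Xu,w'\rangle/\sqrt n$, we have $\|w\|^2-\|w'\|^2=2\mu U+b^2\|Xu\|^2$. Expanding the exponential and using $\mu^4=o(\sqrt n)$ gives
$$\Lambda(w)-\Lambda(w')=b^2(\mu U+\mu^2/2)+o(b^2)$$
in $L^1$ under that parameter. Consequently,
$$\mathbb E[WAB]=b^2\mu\;\mathbb E\,{\rm Av}\,\mathbb E_{\theta+bu}[Wf_uU]+\tfrac12b^2\mu^2\,\mathbb E[WA]+o(b^2\mu).$$

By Step 1, $\mathbb E[WA]=O(b)$. Since $b\mu\to0$, the second term is $o(b^2\mu)$. By (5) and $\mathbb E_{\theta+bu}U^2=1$, removing $W$ changes $\mathbb E_{\theta+bu}[Wf_uU]$ by at most $1/H+o(1)$. Lemma 5.2 completes Step 2.

Substituting both steps and (10) into (6), we obtain $\sqrt\gamma\,\pi_H-1/H\le1/\sqrt2$. Letting $H\to\infty$ gives $\gamma\le1/2$, a contradiction. ∎

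### 5.3 Proof of Theorem 2.3

We are in Case II, where $\mu\to0$ and the diagonal terms matter.

Put $t=\sqrt\gamma\,\mu$. Under $\theta'=\theta+b(u+u')$, we have $f_u=\chi(\langle T(\theta'),u\rangle+t\langle u,u'\rangle)$, while $W$ depends on other coordinates of $T(\theta')$. The ideal mean of $f_uf_{u'}$, averaged over $u'=\pm u$, is
$$\tfrac14\,\mathbb E\{\chi(g+t)-\chi(g-t)\}^2\le t^2.$$
The corresponding ideal mean in $R_2$ is zero, since $\chi$ is odd. As $\Delta\le\mu^5$, it follows that
$$R_1\le b^2(\gamma\delta+o(1)),\qquad R_2=o(b^2\mu).$$
Also, (9) gives $\mathbb EB^2=b^2\mu^2(1+\delta+o(1))/2$.

In (7) and (8), replace $1-e^{-G_{uu'}}$ by $G_{uu'}$. By (4), the error is $O(\mu^4/n)=o(b^2\mu)$. Define
$$Y=X_J/\sqrt q,\qquad S=Y^\top Y,\qquad x=q^{-1/2}\big(\chi(T_j(\theta))\big)_{j\in J},\qquad z=Y^\top w/\sqrt n.$$
In $L^4$ we have
$$f_uL_u=\chi(\langle T(\theta),u\rangle)+O(\mu),\qquad L_u=1+b\langle Xu,w\rangle+O(\mu^2).$$
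Moreover $\|{\rm Av}\,c_uXu\|\le\|Y\|({\rm Av}\,c_u^2)^{1/2}$ for any coefficients $c_u$, and $\|Y\|$ has bounded moments. Hence, in $L^2$,
$${\rm Av}\,f_uL_uXu=Yx+o(1),\qquad{\rm Av}\,L_uXu=\mu\,(Yz+o(1)).$$

Let $\epsilon$ denote any error that vanishes as $n\to\infty$ and then $H\to\infty$. We remove $W$ from the cross term using (5), and bound it by one in the square term. Then (6) becomes
$$\frac2{1+\delta}\big(\mathbb E\langle x,Sz\rangle\big)^2\le\mathbb E\langle x,Sx\rangle+\gamma\delta+\epsilon.\tag{13}$$
The bound $\mathbb E\chi(g)^2\le1$, Lemma 5.2 and Wishart moments give
$$\mathbb E\|x\|^2\le1+\epsilon,\quad\mathbb E\langle x,z\rangle=\sqrt\gamma+\epsilon,\quad\mathbb E\|z\|^2=1,\quad\mathbb E\langle z,Sz\rangle=1+\delta+\epsilon.$$

Let $\tilde x=x-2\sqrt\gamma\,z$. Then $\mathbb E\|\tilde x\|^2\le1+\epsilon$ and $(\mathbb E\langle\tilde x,z\rangle)^2=\gamma+\epsilon$. For every real $d$ we have $2d^2/(1+\delta)\ge4\sqrt\gamma\,d-2\gamma(1+\delta)$. Using this in (13) yields
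$$\mathbb E\langle\tilde x,S\tilde x\rangle\ge(2+\delta)\gamma-\epsilon.\tag{14}$$

We next show that
$$\mathbb E\langle\tilde x,S\tilde x\rangle\le1+\delta+2\sqrt{\delta(1-\gamma)}+\epsilon.\tag{15}$$
We have $\|S\|\to(1+\sqrt\delta)^2$ in probability [22]. Events of vanishing probability can be discarded, since $\|x\|\le H$ and both $\|z\|$ and $\|S\|$ have bounded moments. This proves (15) when $\delta=0$.

For $\delta>0$, put $\varrho=\sqrt{1-\gamma}$ and $t_0=1+\delta+\sqrt\delta(\varrho+1/\varrho)$. Restrict to the event $\|S\|\le t_1$, for a fixed $t_1$ strictly between $(1+\sqrt\delta)^2$ and $t_0$. Integrating over $w$ and using the Marchenko–Pastur law [22] gives
$$\mathbb E\langle z,(t_0-S)^{-1}z\rangle\to\int\frac{\sqrt{(4\delta-(t-1-\delta)^2)_+}}{2\pi\delta\,(t_0-t)}\,dt=\frac\varrho{\sqrt\delta}.$$
Cauchy–Schwarz for the positive form $t_0-S$ now gives
$$\gamma\le\frac\varrho{\sqrt\delta}\big(t_0-\mathbb E\langle\tilde x,S\tilde x\rangle\big)+\epsilon,$$
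which rearranges to (15).

Together, (14) and (15) imply $(2+\delta)\gamma\le1+\delta+2\sqrt{\delta(1-\gamma)}$. This is equivalent to $\gamma\le\gamma_*(\delta)$, a contradiction. ∎

### 5.4 Proof of Theorem 3.1

Let $dv$ be the uniform probability measure on the sphere, and put $h=\theta-\theta_1$.

**The signed kernel has mass one.** For a uniformly random orthonormal pair $(v,v')$,
$$K_r(v)=\mathbb E\big[e^{a\langle r,v\rangle+ia\langle r,v'\rangle}\mid v\big].$$
So $\int K_r\,dv$ is the average of the harmonic function $x\mapsto e^{a(x_1+ix_2)}$ over the sphere of radius $\|r\|$. It equals one.

**The signed kernel is exact.** Fix $v$. The rows of $[X,r]$ are i.i.d. centered Gaussian vectors. By rotation invariance, $(X^\top v,\langle r,v\rangle)$ has the law of one row. It is independent of $r-\langle r,v\rangle v$, which is $\mathsf N(0,\rho^2I)$ on $v^\perp$. Thus
$$\mathbb E\,\Omega\big(a\|r-\langle r,v\rangle v\|\big)=\mathbb E\cos(a\rho g)=e^{-a^2\rho^2/2}.$$
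The covariance of $X^\top v$ with $\langle r,v\rangle$ is $\Sigma h$. For bounded $\varphi$, exponential tilting gives
$$\mathbb E[\varphi(X^\top v)K_r(v)]=\mathbb E\big[\varphi(X^\top v)\,e^{a\langle r,v\rangle-a^2\rho^2/2}\big]=\mathbb E\,\varphi(a\Sigma h+\Sigma^{1/2}g).$$
Integrating over $v$, the signed kernel gives $Z$ exactly the law $\mathsf N(\theta,a^{-2}\Sigma^{-1})$.

**Its negative part is small.** Let $\omega(r)=\int(K_r)_-\,dv$. The sampling density is $(K_r)_+/(1+\omega(r))$, and its $L^1$ distance from $K_r$ is $2\omega(r)$. The total variation error is therefore at most $\mathbb E\,\omega(r)$.

Put $\beta=a^2\rho^2/\nu\le1-\eta$. By the independence above,
$$\mathbb E\,\omega(r)=e^{\beta\nu/2}\int_0^\infty\Omega(\sqrt{\beta\nu x})_-\;\frac{x^\nu e^{-x/2}}{2^{\nu+1}\Gamma(\nu+1)}\,dx.$$
We use two classical facts: $J_\nu>0$ on $(0,\nu]$, and $|J_\nu|\le1$ on $(0,\infty)$ [23, §§10.14, 10.21]. They give
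$$\mathbb E\,\omega(r)\le\frac{e^{\beta\nu/2}}2\int_{\nu/\beta}^\infty\Big(\frac x{\beta\nu}\Big)^{\nu/2}e^{-x/2}\,dx.$$
On this range, the logarithmic derivative of the integrand is at most $-(1-\beta)/2$. With $t=-\log\beta\ge\eta$, we conclude that
$$\mathbb E\,\omega(r)\le\frac{\beta^{-\nu}e^{\nu(\beta-1/\beta)/2}}{1-\beta}=\frac{e^{-\nu(\sinh t-t)}}{1-\beta}\le\eta^{-1}e^{-\nu\eta^3/6}.\qquad∎$$

### 5.5 Proof of Theorem 3.2

We first recall a standard Lasso bound, with its proof.

**Lemma 5.3.** *There is $C_0=C_0(\kappa)$ such that the following holds for $t\ge k$ and $n_1\ge C_0t$. The Lasso $\theta_1$ on $n_1$ observations, with a suitable penalty of order $\sigma\sqrt{t/(sn_1)}$, satisfies $\|\theta_1-\theta\|_\Sigma^2\le C_0\sigma^2t/n_1$ with probability at least $1-3e^{-t}$, for every $\theta\in\Theta_s$.*

*Proof.* The set $\mathcal T=\{h:\|h\|\le1,\ \|h\|_1\le\sqrt s\}$ has Gaussian width $O(\sqrt k)$ [24]. By Gaussian comparison, so does $\Sigma^{1/2}\mathcal T$. Condition on $w$ and apply Gaussian concentration. With probability at least $1-2e^{-t}$,
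$$\sigma|\langle w,Xh\rangle|/n_1\le\epsilon\,(\|h\|+\|h\|_1/\sqrt s)\quad\text{for all }h,\qquad\epsilon=C\sigma\sqrt{t/n_1}.$$
Take the penalty $2\epsilon/\sqrt s$ and let $h=\theta_1-\theta$. Since $\|\theta\|_1-\|\theta_1\|_1\le2\sqrt s\|h\|-\|h\|_1$, optimality gives
$$\|Xh\|^2/(2n_1)\le\epsilon\,(5\|h\|-\|h\|_1/\sqrt s).$$
In particular $\|h\|_1\le5\sqrt s\|h\|$. On this cone, Gordon's inequality [25] gives $\|Xh\|\ge(\sqrt{n_1}-C\sqrt t)\|h\|_\Sigma$ with probability at least $1-e^{-t}$. Hence $\|h\|_\Sigma\le40\sqrt\kappa\,\epsilon$. ∎

Let $n_1=\lceil\eta n/2\rceil$, $N=n-n_1$ and $a=\sqrt m/\sigma$. We condition on the pilot and use the remaining $N$ observations.

**(a)** Apply Lemma 5.3 with $t=\eta n_1/(2C_0)$. Outside an event of probability $3e^{-t}$, we have $\rho^2\le(1+\eta/2)\sigma^2$. For $n\ge8/\eta$ this implies $a^2\rho^2\le(1-\eta/2)\nu$. Theorem 3.1 then gives total error at most $e^{-cn}$.

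**(b)** We may assume $n\ge Ck$. Apply Lemma 5.3 with $t=k$, and note that $e^{-k}\le1/p\le1/n$. After whitening and rescaling, take $\Sigma=I$ and $\sigma=1$. On the good event, $h=\theta-\theta_1$ satisfies $\|h\|^2\le Ck/n$, and $\beta=a^2\rho^2/N\le1-\eta/4$. Set
$$Z=\theta_1+X^\top r/N+\big(a^{-2}-\|r\|^2/N^2\big)_+^{1/2}\,g.$$
The variable $V=\|r\|^2/(N\rho^2)$ has mean 1 and variance $2/N$, and $\mathbb P(\beta V>1)\le e^{-cn}$. Given $r$ with $\beta V\le1$,
$$a(Z-\theta)\sim\mathsf N\big(a(V-1)h,\ I-\beta Vhh^\top/\rho^2\big).$$
Replacing this covariance by $I$ costs $O(\|h\|^2)$ in total variation. The remaining shift is centered and lies in a fixed direction. By a second-order Taylor expansion of the Gaussian density, removing it costs $O(a^2\|h\|^2\,{\rm Var}\,V)=O(\|h\|^2)$. ∎

### 5.6 Proof of Proposition 4.1

The first claim is Theorem 3.1 with $\theta_1=0$ and $N=n$.

For the second, suppose that statistics with vanishing error exist along a subsequence. Choose $R_1<R$ so that $\rho^2=\sigma^2+R_1^2$ satisfies $\gamma\rho^2/\sigma^2>1/2$.

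Give the last $p'=\lfloor p/2\rfloor$ coefficients $\theta'$ the prior $\mathsf N(0,R_1^2I/p')$, and call their columns $X'$. Then $\|\theta'\|\to R_1$ in probability. Given $X'$,
$$X'\theta'+\sigma w\sim\mathsf N\big(0,\ \sigma^2I+R_1^2X'X'^\top/p'\big).$$
Since $\mathbb E\|X'X'^\top/p'-I\|_F^2=O(n^2/p)\to0$, this law approaches $\mathsf N(0,\rho^2I)$ in expected total variation.

Now take a regression sample with $p-p'$ covariates and noise level $\rho$. Append independent columns $X'$, apply the statistic, and keep its first $p-p'$ coordinates. The result has vanishing error, uniformly on a fixed ball around zero. Its variance is $\rho^2/m'$, where $m'/n\to\gamma\rho^2/\sigma^2>1/2$.

Case II with $s=n$ and $\delta=0$ uses only parameters whose norm tends to zero. The argument of Section 5.3 therefore gives a contradiction. ∎
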